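\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\d{\delta}\def\l{\langle}\def\r{\rangle}\def\a{\alpha}\def\b{\beta}
\def\la{\lambda}\def\ep{\varepsilon}\def\p{\partial}
\def\X{\mathcal X}\def\Y{\mathcal Y}\def\H{\mathcal H}\def\V{\mathcal V}
\def\E{\mathcal E}\def\D{\mathcal D}
\DeclareMathOperator{\Ran}{Ran}\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[The exact qualification of proximal ADMM]
{The exact qualification of proximal alternating direction method of multipliers for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly how much smoothness of the solution the proximal alternating direction method of multipliers (ADMM) can exploit when it is used to regularize a linear ill-posed problem. Suppose that, near the solution, the Bregman distance of the strongly convex penalty lies between two quadratics with ratio $\kappa>1$. We prove that a discrepancy principle gives the order optimal rate $O(\d^{2\nu/(2\nu+1)})$ under H\"older source conditions of every order $1/2\le\nu<\nu_*$, and that no stopping rule guarantees this rate for any $\nu>\nu_*$. The threshold $\nu_*$ is given, for every $\kappa$, in terms of the lowest eigenvalue of an explicit Schr\"odinger operator on the line. It lies strictly between $1/2$ and $1$. For plug-and-play ADMM with a denoiser $\D$ such that $2\D-I$ has Lipschitz constant $r\in(0,1)$, the threshold is $1-r^2/2$. The same thresholds hold for the augmented Lagrangian method and the dual gradient method.
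\end{abstract}

\maketitle

\section{\bf Introduction}

Let $A:\X\to\H$ be a bounded linear operator between real Hilbert spaces. A standard way to select a solution of the ill-posed equation $Ax=b$ is to solve
\begin{equation}\label{prob}
\min\{f(Lx):\ Ax=b,\ x\in\dom(L)\},
\end{equation}
where $L$ is a closed linear operator into a Hilbert space $\Y$ and $f$ is a convex penalty. Only data $b^\d$ with $\|b^\d-b\|\le\d$ are available. Put $M=\p f$, fix $\rho_1,\rho_2>0$ and a positive semi-definite operator $Q$, and start from zero. The proximal ADMM of Jiao, Jin, Lu and Wang \cite{JJLW16,JJLW17} computes
\begin{equation}\label{admm}
\begin{split}
z^{k}&=\arg\min_{z\in\dom(L)}\Big\{\l\la^{k-1},Az\r+\l\mu^{k-1},Lz\r+\frac{\rho_1}2\|Az-b^\d\|^2\\
&\hspace{3.2cm}+\frac{\rho_2}2\|Lz-y^{k-1}\|^2+\frac12\|z-z^{k-1}\|_Q^2\Big\},\\
y^{k}&=(I+M/\rho_2)^{-1}(Lz^k+\mu^{k-1}/\rho_2),\\
\la^k&=\la^{k-1}+\rho_1(Az^k-b^\d),\qquad \mu^k=\mu^{k-1}+\rho_2(Lz^k-y^k),
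\end{split}
\end{equation}
and regularizes by stopping early. In plug-and-play methods \cite{VBW} the resolvent in the $y$-step is replaced by a denoiser $\D$. If $2\D-I$ is nonexpansive, as for the networks in \cite{PRTW}, one again obtains (\ref{admm}), now with a monotone operator $M$ which need not be a subdifferential.

Jin \cite{J23} proved the rate $O(\d^{1/4})$ for (\ref{admm}) with strongly convex $f$ under the benchmark source condition, and asked whether $O(\d^{1/2})$ holds. Behind this lies the question of how fast the method can converge at all. For $L=I$ the benchmark is the case $\nu=1/2$ of the scale of source conditions
$$
M(x^\dag)\cap\Ran\big((A^*A)^\nu\big)\neq\emptyset ,
$$
for which the optimal order is $\d^{2\nu/(2\nu+1)}$. The supremum of the $\nu$ for which a method attains this order is its \emph{qualification}. With a quadratic penalty, Tikhonov regularization has qualification $1$, while Landweber iteration has infinite qualification \cite{EHN}.

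For non-quadratic penalties, rates up to the benchmark are known for the augmented Lagrangian method \cite{BRH,FG}, for the dual gradient method \cite{J22}, and for averaged primal-dual iterates \cite{MBR,MMRV}. Higher rates are known for variational methods. Tikhonov regularization reaches $\nu=1$ \cite{G,R}, and Sprung and Hohage \cite{SH} go further with a fixed number of Bregman steps and a regularization parameter tending to zero. For plug-and-play methods, the regularization property of the fixed points was proved in \cite{EH}. None of these results gives the qualification of an iteration with fixed parameters which is stopped early.

In this paper we determine the qualification of (\ref{admm}) for two classes of regularizers. The first consists of the strongly convex $f$ for which, with $y^\dag=Lx^\dag$, $\mu^\dag\in\p f(y^\dag)$ and some $a>0$,
\begin{equation}\label{pinch}
\frac a2\|e\|^2\le f(y^\dag+e)-f(y^\dag)-\l\mu^\dag,e\r\le\frac{\kappa a}2\|e\|^2\quad\mbox{for all small }e .
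\end{equation}
No differentiability is required away from $y^\dag$. For $1/2<\nu<1$ put
$$
\a:=2-2\nu,\qquad \b:=2\nu-1 ,
$$
and for $\eta>0$ let $\Lambda_\nu(\eta)$ be the lowest eigenvalue of
\begin{equation}\label{schr}
-\eta\frac{d^2}{dx^2}+\frac1\eta\sinh^2x+\a\cosh x+\frac{\eta\b^2}4\qquad\mbox{in }L^2(\mathbb R).
\end{equation}
We show that the qualification for this class is
\begin{equation}\label{nuP}
\nu_*=\sup\{\nu:\kappa_*(\nu)>\kappa\},\qquad
\kappa_*(\nu):=\sup_{\eta>0}\frac{\Lambda_\nu(\eta)\big(\Lambda_\nu(\eta)-\nu\b\eta\big)}{\b^2}.
\end{equation}
The second class consists of the denoisers for which $2\D-I$ has Lipschitz constant at most $r\in(0,1)$. Here the qualification is
\begin{equation}\label{nuD}
\nu_*=1-\frac{r^2}2 ,
\end{equation}
so the limiting exponent of $\d$ is $(2-r^2)/(3-r^2)$.

Below these thresholds a discrepancy principle is order optimal for all $A$, $L$, $Q$, $\rho_1$, $\rho_2$ (Theorem \ref{thm1}). Above them every stopping rule fails for some member of the class, even when $x^\dag$ is a singular vector of $A$. This happens for every compact $A$ whose singular values decay like a power (Theorem \ref{thm2}). Since $1/2<\nu_*<1$, ADMM converges faster than $\d^{1/2}$ for smooth solutions, but it saturates \emph{before} Tikhonov regularization. This reverses the order known from the linear theory. Section \ref{sect4} extends both theorems to the augmented Lagrangian and dual gradient methods.

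Our starting point is the monotonicity estimates and the Bregman distance used in \cite{JJLW16,JJLW17,J23}. We combine them with a sharp weighted inequality, in the manner of the circle and Popov criteria of control theory; see \cite{LRP} for such criteria in optimization. The extremals of this inequality define self-similar trajectories, which we realize by ADMM. Constructing a worst case by interpolating a trajectory is an idea from performance estimation \cite{THG}.

We write $\|z\|_Q^2=\l z,Qz\r$ and $\Delta z^k=z^k-z^{k-1}$. The letters $C$ and $c$ denote positive constants independent of $k$ and of the noise. Replacing $A,b,b^\d,\d$ by their multiples with $\sqrt{\rho_1}$, and $\la$ by $\la/\sqrt{\rho_1}$, we assume $\rho_1=1$ in all proofs and write $\rho=\rho_2$.

\section{\bf Convergence rates of proximal ADMM beyond the benchmark}\label{sect2}

We work under the following assumptions, the first of which is as in \cite{J23}.

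\begin{assumption}\label{A1}
$A:\X\to\H$ is bounded and linear, $Q:\X\to\X$ is bounded, self-adjoint and positive semi-definite, and $L$ is closed and densely defined. There is $c_0>0$ with $\|Ax\|^2+\|Lx\|^2\ge c_0\|x\|^2$ on $\dom(L)$.
\end{assumption}

Then $\V:=\dom(L)$ is a Hilbert space under $\|x\|_\V^2=\rho_1\|Ax\|^2+\|Lx\|^2$. Let $K:\V\to\H$ be the restriction of $A$. A solution $x^\dag\in\V$ of $Ax=b$, with $y^\dag:=Lx^\dag$, satisfies the \emph{source condition of order} $\nu\ge1/2$ if
\begin{equation}\label{sc}
L^*\mu^\dag+A^*\la^\dag=0\quad\mbox{for some }\mu^\dag\in M(y^\dag)\cap\dom(L^*),\ \ \la^\dag\in\Ran\big((KK^*)^{\nu-1/2}\big).
\end{equation}
For $L=I$ we have $KK^*=AA^*(I+\rho_1AA^*)^{-1}$, and (\ref{sc}) is the condition in the introduction.

\begin{assumption}\label{A2}
One of the following holds.
\begin{itemize}
\item[(P$_\kappa$)] $M=\p f$, where $f$ is proper, lower semi-continuous and strongly convex, and (\ref{pinch}) holds with some $a>0$. Here $\kappa>1$ and $\nu_*$ is given by (\ref{nuP}).
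\item[(D$_r$)] $M:\Y\to\Y$, and there is $a>0$ such that for all $y,y'\in\Y$
$$
\|a(y-y')-(My-My')\|\le r\|a(y-y')+(My-My')\| .
$$
Here $0<r<1$ and $\nu_*$ is given by (\ref{nuD}).
\end{itemize}
\end{assumption}

With $a=\rho_2$, condition (D$_r$) says that $2\D-I$ is $r$-Lipschitz for $\D=(I+M/\rho_2)^{-1}$. It is equivalent to
\begin{equation}\label{sector}
\l My-My',y-y'\r\ge\frac{c_r}2\Big(a\|y-y'\|^2+\frac1a\|My-My'\|^2\Big),\qquad c_r:=\frac{1-r^2}{1+r^2},
\end{equation}
and so it makes $M$ Lipschitz continuous. In both cases $M$ is maximal monotone and strongly monotone with some constant $\sigma>0$, and (\ref{admm}) is well defined.

For $u=(z,y,\la,\mu)$ put $\|u\|_G^2=\|z\|_Q^2+\rho_2\|y\|^2+\|\la\|^2/\rho_1+\|\mu\|^2/\rho_2$. The residual of (\ref{admm}) is
$$
E_k:=\|\Delta u^k\|_G^2=\rho_1\|Az^k-b^\d\|^2+\rho_2\|Lz^k-y^k\|^2+\rho_2\|\Delta y^k\|^2+\|\Delta z^k\|_Q^2 .
$$

\begin{theorem}\label{thm1}
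Let Assumptions \ref{A1} and \ref{A2} hold, and let $x^\dag$ satisfy (\ref{sc}) with $1/2\le\nu<\nu_*$. Then
\begin{equation}\label{rate}
\|z^k-x^\dag\|_\V+\|y^k-y^\dag\|\le C\big(k^{-\nu}+\sqrt k\,\d\big),\qquad k\ge1 .
\end{equation}
Let $\tau>1$ and let $k_\d$ be the first $k\ge 1$ with $E_k\le\rho_1\tau^2\d^2$. Then $k_\d=O(\d^{-2/(2\nu+1)})$ and
$$
\|z^{k_\d}-x^\dag\|_\V+\|y^{k_\d}-y^\dag\|=O\big(\d^{2\nu/(2\nu+1)}\big)\quad\mbox{as }\d\to0 .
$$
For $\nu=1/2$ the condition (\ref{pinch}) is not needed.
\end{theorem}

We first study the threshold, writing $\Lambda=\Lambda_\nu$. By standard theory \cite{RS}, the eigenvalue $\Lambda(\eta)$ is simple and analytic in $\eta>0$. Its normalized eigenfunction $\Omega$ is positive and even, and decays with its derivatives faster than any exponential.

\begin{lemma}\label{lem:thr}
The supremum defining $\kappa_*(\nu)$ is attained, and $\kappa_*$ is strictly decreasing on $(1/2,1)$. Moreover
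\begin{equation}\label{kbounds}
\Big(\frac{1+\a}{1-\a}\Big)^2<\kappa_*(\nu)\le\Big(\frac{1+\a}{1-\a}\Big)^2\Big(1-\frac{\a^2}{\nu^2\b^2}\Big)^{-1},
\end{equation}
where the second inequality holds if $\a<\nu\b$. In particular $1/2<\nu_*<1$ in (\ref{nuP}).
\end{lemma}

\begin{proof}
Let $\mathsf D=\frac d{dx}+\frac1\eta\sinh x+\frac{1+\a}2\tanh\frac x2$. The operator (\ref{schr}) equals
$$
\eta\,\mathsf D^*\mathsf D+1+\a+\frac\eta2(\nu\b+\a)-\frac\eta4(1+\a)(2+\a)\tanh^2\frac x2 .
$$
Test it with a null function of $\mathsf D$, and also with $\Omega$, noting that $\int\Omega^2\tanh^2\frac x2\le\int\Omega^2\sinh^2x\le\eta\Lambda$. This gives
$$
\Lambda(\eta)-\tfrac12\nu\b\eta\le1+\a+\tfrac12\a\eta ,
$$
with equality up to $O(\eta^2)$ as $\eta\to0$. The function to be maximized is
\begin{equation}\label{keta}
\b^{-2}\Lambda(\Lambda-\nu\b\eta)=\Big(\frac\Lambda\b-\frac{\nu\eta}2\Big)^2-\Big(\frac{\nu\eta}2\Big)^2 .
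\end{equation}
Near $\eta=0$ it equals $\b^{-2}[(1+\a)^2+\a(1+\a)\eta]+O(\eta^2)$. It is negative for large $\eta$, because test functions of large support show that $\Lambda/\eta\to\b^2/4<\nu\b$. Hence it attains its maximum, and the first inequality in (\ref{kbounds}) holds.

Where (\ref{keta}) is positive, so is the first bracket on its right. Maximizing $(1+\a+\a\eta/2)^2-(\nu\b\eta/2)^2$ therefore gives the second inequality. Finally, that bracket equals $\b^{-1}(\Lambda-\eta\b^2/4)-\eta/4$, and $\Lambda-\eta\b^2/4$ is positive and decreasing in $\nu$. So (\ref{keta}) is strictly decreasing in $\nu$ as long as it is positive.
\end{proof}

For a locally absolutely continuous function $h$ on $[0,\infty)$ let
$$
J=\int_0^\infty t^{\b-1}h^2dt,\quad I_0=\int_0^\infty t^{\b}h^2dt,\quad I_1=\int_0^\infty t^{\b}h'^2dt,\quad I_2=\int_0^\infty t^{\b+1}h'^2dt .
$$
Put $\Lambda(0):=1+\a$ and $h_0(t):=t^\a e^{-t}$. For $\eta>0$ put
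\begin{equation}\label{heta}
h_\eta(t):=t^\a\int_{\mathbb R}\exp\Big(\frac{1+\a}2x-te^x\Big)\psi(x)\,dx,\qquad\psi(x):=e^{-\cosh x/\eta}\,\Omega(x).
\end{equation}
Each $t^{-\a}h_\eta$ is positive and smooth on $[0,\infty)$, and decreases rapidly with all its derivatives. For $\eta=0$ the next lemma is a known inequality of Caffarelli--Kohn--Nirenberg type; see \cite{CC}.

\begin{lemma}\label{lem:hardy}
Let $\eta\ge0$, $h(0)=0$ and $I_0,I_1,I_2<\infty$. Then $\b J=-2\int_0^\infty t^\b hh'dt$ and
\begin{equation}\label{hardy}
\Lambda(\eta)J\le I_0+I_1+\eta I_2 ,
\end{equation}
with equality for $h=h_\eta$.
\end{lemma}

\begin{proof}
We claim that $h_\eta$ solves
\begin{equation}\label{ode}
t(1+\eta t)h''+(\b+2\nu\eta t)h'+(\Lambda-t)h=0 .
\end{equation}
For $\eta=0$ this is checked directly. For $\eta>0$, the kernel $H=t^\a\exp(\frac{1+\a}2x-te^x)$ satisfies
\begin{gather*}
t^2H_{tt}+2\nu tH_t=H_{xx}-\tfrac{\b^2}4H,\qquad tH=e^{-x}\big(\tfrac{1+\a}2H-H_x\big),\\
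tH_{tt}+\b H_t=-e^x\big(\tfrac{1+\a}2H+H_x\big).
\end{gather*}
After integration by parts in $x$, (\ref{ode}) thus follows from
$$
\eta\psi''+2\sinh x\,\psi'+\big(\b\cosh x+\Lambda-\eta\b^2/4\big)\psi=0 ,
$$
which is the eigenvalue equation for $\Omega$.

If $h$ has compact support in $(0,\infty)$, then (\ref{ode}) gives
$$
I_0+I_1+\eta I_2-\Lambda J=\int_0^\infty t^\b(1+\eta t)h_\eta^2\,\big((h/h_\eta)'\big)^2dt\ge0 ,
$$
and the formula for $J$ is an integration by parts. In general, Hardy's inequality $\int t^{\b-2}h^2\le4I_1/\a^2$ shows that $J<\infty$. Cutting $h$ off on $[\frac1{2n},\frac1n]$ and $[n,2n]$ then approximates it in all four integrals. For the equality, multiply (\ref{ode}) by $t^{\b-1}h_\eta$ and integrate.
\end{proof}

We now turn to the iteration. Let $u^\dag=(x^\dag,y^\dag,\la^\dag,\mu^\dag)$ and
\begin{gather*}
\zeta^k=z^k-x^\dag,\qquad e^k=y^k-y^\dag,\qquad q^k=\mu^k-\mu^\dag,\qquad v^k=\la^\dag-\la^k,\\
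R_k=\|u^k-u^\dag\|_G,\qquad\ep_k=\|\zeta^k\|_\V+\|e^k\|,\qquad\pi_k=\|\Delta z^k\|_\V+\|\Delta y^k\| .
\end{gather*}
Put $D_k=f(y^\dag)-f(y^k)+\l\mu^k,e^k\r$ under (P$_\kappa$) and $D_k=0$ under (D$_r$). Then $0\le D_k\le\l q^k,e^k\r$ for $k\ge1$. The next two lemmas use (\ref{sc}) only with $\nu=1/2$ and do not use (\ref{pinch}). Their constants do not depend on $b$ or $u^\dag$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If the data of two runs of (\ref{admm}), with any initial values, differ by $\bar b$, then their difference satisfies $\|\bar u^k\|_G\le\|\bar u^{k-1}\|_G+\|\bar b\|$. In particular $R_k\le R_{k-1}+\d$ and $E_k$ is nonincreasing.
\item[(b)] $\pi_k^2\le C(E_{k-2}-E_k)$ for $k\ge3$.
\item[(c)] $\ep_k^2+D_k\le C(R_k+\sqrt{E_k}+\d)(\sqrt{E_k}+\d)$ for $k\ge1$.
\item[(d)] $\sum_{k=n+1}^{2n}(E_k+\ep_k^2+D_k)\le C(R_n+n\d)^2$ for $n\ge1$.
\item[(e)] There are numbers $W_k$, $k\ge3$, such that
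\begin{gather}
-C\sqrt{E_k}\,\ep_k\le W_k-D_k\le C\big(\sqrt{E_k}\,\ep_k+E_{k-2}\big),\label{W}\\
E_k\le\d\sqrt{E_k}+W_{k-1}-W_k+C'\pi_k\ep_k,\qquad k\ge4 .\label{descent}
\end{gather}
Under \emph{(P$_\kappa$)} one can take $C'=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge1$ the first two steps of (\ref{admm}) are equivalent to $\mu^k\in M(y^k)$ and
\begin{equation}\label{opt}
\l\la^k,Ax\r+\l\mu^k+\rho\Delta y^k,Lx\r+\l Q\Delta z^k,x\r=0,\qquad x\in\V .
\end{equation}
Subtract these equations for the two runs and take $x=\bar z^k$. Since $A\bar z^k=\Delta\bar\la^k+\bar b$ and $L\bar z^k=\bar y^k+\Delta\bar\mu^k/\rho$, we get
\begin{equation}\label{id}
\l\bar u^k,\Delta\bar u^k\r_G+\l\Delta\bar\mu^k,\Delta\bar y^k\r+\l\bar\mu^k,\bar y^k\r=-\l\bar\la^k,\bar b\r .
\end{equation}
By polarization,
$$
\|\bar u^k\|_G^2+\|\Delta\bar\la^k\|^2+\rho\|L\bar z^k-\bar y^{k-1}\|^2+2\sigma\|\bar y^k\|^2\le\|\bar u^{k-1}\|_G^2-2\l\bar\la^k,\bar b\r .
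$$
This gives (a), because $-\|\Delta\bar\la^k\|^2-2\l\bar\la^k,\bar b\r\le2\|\bar\la^{k-1}\|\|\bar b\|+\|\bar b\|^2$ and $u^\dag$ is a constant run for the data $b$. Taking $\bar u^k=\Delta u^k$ gives, for $k\ge2$,
$$
\|A\Delta z^k\|^2+\rho\|L\Delta z^k-\Delta y^{k-1}\|^2+2\sigma\|\Delta y^k\|^2\le E_{k-1}-E_k ,
$$
and (b) follows.

Since $\|A\zeta^k\|\le\sqrt{E_k}+\d$ and $\rho\|L\zeta^k-e^k\|^2\le E_k$, we have
$$
\ep_k^2+D_k\le C\big(\l q^k,e^k\r+E_k+\d^2\big).
$$
Take $\bar u^k=u^k-u^\dag$ in (\ref{id}). It yields $\l q^k,e^k\r\le R_k(\sqrt{E_k}+\d)+E_k/2$, which proves (c). For $k\ge2$ we have $\l\Delta\mu^k,\Delta y^k\r\ge0$, so it also yields $E_k+2\l q^k,e^k\r\le R_{k-1}^2-R_k^2+2R_k\d$. Summation proves (d).

For (e), let $\Gamma_k=\rho\l\Delta y^k,L\zeta^k\r+\l Q\Delta z^k,\zeta^k\r$, so that $|\Gamma_k|\le C\sqrt{E_k}\ep_k$. Subtract (\ref{opt}) at step $k-1$ from (\ref{opt}) at step $k$, and take $x=\zeta^k$. The result is
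\begin{align*}
\|\Delta\la^k\|^2+\frac1\rho\|\Delta\mu^k\|^2={}&-\l\Delta\la^k,b^\d-b\r-\l\Delta\mu^k,e^k\r+\Gamma_{k-1}-\Gamma_k\\
&+\rho\l\Delta y^{k-1},L\Delta z^k\r+\l Q\Delta z^{k-1},\Delta z^k\r .
\end{align*}
Using (b), we obtain
\begin{equation}\label{pre}
E_k\le\d\sqrt{E_k}-\l\Delta\mu^k,e^k\r+\Gamma_{k-1}-\Gamma_k+C_1(E_{k-3}-E_k).
\end{equation}
Under (P$_\kappa$), the inequality $f(y^k)-f(y^{k-1})\ge\l\mu^{k-1},\Delta y^k\r$ gives $-\l\Delta\mu^k,e^k\r\le D_{k-1}-D_k$. Under (D$_r$) we have $-\l\Delta\mu^k,e^k\r\le C'\pi_k\ep_k$. Hence (e) holds with $W_k=D_k+\Gamma_k+C_1(E_k+E_{k-1}+E_{k-2})$.
\end{proof}

The following lemma is a discrete form of Br\'ezis' smoothing estimate \cite{B}. For Douglas--Rachford splitting with exact data and a restricted step size, a residual bound of this order is due to Davis and Yin \cite{DY}.

\begin{lemma}\label{lem:res}
For all $n\ge1$ we have $\sqrt{E_{2n}}\le C(R_n/n+\d)$. In particular, if $\d=0$, then
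\begin{equation}\label{bench}
E_k\le CR_0^2/k^2,\qquad\ep_k^2+D_k\le CR_0^2/k,\qquad k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho=R_n+n\d$. We may assume $\sqrt{E_{2n}}>2\d$ and, by Lemma \ref{lem:basic}(d), $n\ge8$. Put $w_k=\max\{k-n-3,0\}$ and $\Sigma=\sum_{k\le2n}w_kE_k$, so that $\Sigma\ge cn^2E_{2n}$. Multiply (\ref{descent}) by $w_k$ and sum. With (d) this gives
$$
\frac12\Sigma\le\sum_{k=n+3}^{2n-1}W_k-w_{2n}W_{2n}+C\varrho\Big(\sum_{k\le2n}w_k^2\pi_k^2\Big)^{1/2}.
$$
By (\ref{W}) and (d), the first term on the right is at most $C\varrho^2$, and the second is at most $Cn\sqrt{E_{2n}}\,\ep_{2n}\le C\varrho\sqrt\Sigma$. By (b), (d) and summation by parts,
$$
\sum_{k\le2n}w_k^2\pi_k^2\le C\sum_{k=n+2}^{2n}(w_k+1)E_k\le C(\Sigma+\varrho^2).
$$
Thus $\Sigma\le C\varrho^2$, which is the first claim. Now (\ref{bench}) follows from (a) and (c).
\end{proof}

The threshold enters in the next result, which gives a rate for the multipliers.

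\begin{proposition}\label{prop}
Under the hypotheses of Theorem \ref{thm1} with $1/2<\nu<\nu_*$ and $\d=0$, we have $R_k\le Ck^{-\b/2}$.
\end{proposition}

\begin{proof}
\emph{Step 1: inequalities in continuous time.} Let $S=K^*K$. Define $\zeta(t)=\zeta^k$ on $(k-1,k]$, let $v(t)$ be the piecewise linear interpolant of $v^k$, and put $p=K^*v$. Norms and inner products of $p$ and $\zeta$ are taken in $\V$. Then
$$
\dot v=-K\zeta,\qquad\dot p=-S\zeta,\qquad p(0)\in\Ran(S^\nu).
$$
By (\ref{sc}) and (\ref{opt}),
\begin{equation}\label{cons}
|\l v^k,Ax\r-\l q^k,Lx\r|\le C\sqrt{E_k}\|x\|_\V,\qquad\|A\zeta^k\|+\|L\zeta^k-e^k\|\le C\sqrt{E_k}.
\end{equation}
Together with (\ref{bench}), this shows that on $(k-1,k]$
\begin{equation}\label{cmp}
\begin{split}
&\|p\|\le\|q^k\|+C/k,\qquad\|\zeta\|\le\|e^k\|+C/k,\\
&\l p,\zeta\r\ge\l q^k,e^k\r-C(\|q^k\|+\|e^k\|)/k-C/k^2 .
\end{split}
\end{equation}
We claim that there are $\eta\ge0$, $t_0\ge3$, $a_0,a_1>0$ with
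\begin{equation}\label{gap}
1<\frac1{a_0a_1}<\frac{\Lambda(\eta)(\Lambda(\eta)-\nu\b\eta)}{\b^2},
\end{equation}
and a function $g$ such that for $t\ge t_0$
\begin{equation}\label{three}
g\ge\frac{a_0}2\|p\|^2-\frac C{t^2},\qquad\l p,\zeta\r-g\ge\frac{a_1}2\|\zeta\|^2-\frac C{t^2},\qquad\eta\,(\dot g+\|K\zeta\|^2)\le0 .
\end{equation}
The last inequality is meant in the sense of distributions.

Under (D$_r$) we have $\a>r^2$, that is, $c_r>\b/\Lambda(0)$. Take $\eta=0$, and choose $a_0<c_r/a$ and $a_1<c_ra$ so that (\ref{gap}) holds. With $g=\frac{a_0}2\|p\|^2$, the claim follows from (\ref{sector}), (\ref{cmp}) and Young's inequality.

Under (P$_\kappa$) we have $\kappa<\kappa_*(\nu)$. Take a maximizing $\eta$, and choose $a_0<1/(\kappa a)$ and $a_1<a$ so that (\ref{gap}) holds. Let $F(e)$ be the middle term of (\ref{pinch}) and $F^*$ its convex conjugate. Then $D_k=\l q^k,e^k\r-F(e^k)=F^*(q^k)$. Hence $D_k\ge s\|q^k\|-\kappa as^2/2$ for all small $s>0$. By (\ref{bench}), $e^k\to0$ and $q^k\to0$, and therefore for large $k$
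$$
D_k\ge\frac1{2\kappa a}\|q^k\|^2,\qquad\l q^k,e^k\r-D_k\ge\frac a2\|e^k\|^2 .
$$
In particular $\|q^k\|$ and $\|e^k\|$ are comparable. Set $g(t)=W_k+(k-t)E_k$ on $(k-1,k]$. By (\ref{W}) we have $|g-D_k|\le C\|e^k\|/k+C/k^2$, so (\ref{cmp}) and Young's inequality give the first two inequalities in (\ref{three}). The third holds because $\dot g=-E_k\le-\|K\zeta\|^2$ inside the intervals, while by (\ref{descent}) all jumps of $g$ are downward.

\emph{Step 2: a weighted estimate.} Fix an integer $T>t_0$. For $t>T$ we redefine
$$
p(t)=e^{-a_0(t-T)S}p(T),\qquad\zeta=a_0p,\qquad g=\tfrac12a_0\|p\|^2 .
$$
The equation $\dot p=-S\zeta$ is preserved. Since $a_0a_1<1$, so is (\ref{three}), except that $g$ may jump up at $T$ by at most $CT^{-2}$. As $p(T)\in\Ran(S^\nu)$, the integrals over $(0,\infty)$
$$
N_0=\int t^\b\|p\|^2,\quad N_1=\int t^\b\|\zeta\|^2,\quad N_2=\int t^{2\nu}\|K\zeta\|^2,\quad N=\int t^\b\l p,\zeta\r
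$$
are finite. We bound them independently of $T$.

Suppose first that $p(0)=0$. Represent $S$ as a multiplication operator. On a fibre where $S=\xi>0$ we may write $p(t)=h(s\xi t)$ and $\zeta(t)=-sh'(s\xi t)$, with any $s>0$. Where $S=0$ we have $p=0$. Applying Lemma \ref{lem:hardy} on each fibre gives $2\Lambda N/\b\le sN_0+N_1/s+\eta N_2$, and we minimize over $s$.

In general we apply this to $(p-p_0,\zeta-p_0)$, where $p_0(t)=e^{-tS}p(0)$. The integrals for $(p_0,p_0)$ are finite and independent of $T$. Hence
\begin{equation}\label{Nineq}
\frac{2\Lambda}\b N\le2\sqrt{N_0N_1}+\eta N_2+C(1+N_0+N_1+\eta N_2)^{1/2}.
\end{equation}
Put $X=C_2+2\int_{t_0}^\infty t^\b g\,dt$ and $Y=a_1N_1$. Integrate the first two inequalities of (\ref{three}) against $t^\b$ and the third against $t^{2\nu}$. Since $\nu<1$, for a large $C_2$ independent of $T$ we obtain
$$
a_0N_0\le X,\qquad2N\ge X+Y-C,\qquad\eta N_2\le\eta\nu X .
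$$
Thus (\ref{Nineq}) implies
$$
\frac{\Lambda-\nu\b\eta}\b X+\frac\Lambda\b Y-2\sqrt{\frac{XY}{a_0a_1}}\le C(1+X+Y)^{1/2}.
$$
By (\ref{gap}) the left side is a positive definite form in $(\sqrt X,\sqrt Y)$. Hence $X+Y\le C$. Letting $T\to\infty$, we find that the original functions satisfy $\int_0^\infty t^\b(\|p\|^2+\|\zeta\|^2)dt<\infty$.

\emph{Step 3: decay of the multiplier.} With $\varphi=p-\zeta$ we have
$$
v(t)=e^{-tKK^*}\la^\dag+\int_0^te^{-(t-s)KK^*}K\varphi(s)\,ds .
$$
The first term is $O(t^{-\b/2})$ by (\ref{sc}). The integral over $(0,t/2)$ is bounded by $Ct^{-1/2}\int_0^{t/2}\|\varphi\|\le Ct^{-\b/2}$. The integral over $(t/2,t)$ is bounded by $(\int_{t/2}^t\|\varphi\|^2)^{1/2}\le Ct^{-\b/2}$, because $\int_0^\infty\|K^*e^{-sKK^*}w\|^2ds\le\|w\|^2$ for all $w\in\H$. Finally, $R_k\le\|v^k\|+C(\ep_k+\|q^k\|)\le\|v^k\|+Ck^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
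Compare the runs with exact and noisy data by Lemma \ref{lem:basic}(a). This gives $R_k\le Ck^{1/2-\nu}+k\d$, directly if $\nu=1/2$ and by Proposition \ref{prop} otherwise. Lemma \ref{lem:res} and Lemma \ref{lem:basic}(c) then give
$$
\sqrt{E_k}\le C(k^{-\nu-1/2}+\d),\qquad\ep_k^2+D_k\le C(k^{-\nu}+\sqrt k\,\d)^2 ,
$$
which proves (\ref{rate}).

Let $\d<1$ and $n_0=\lceil\d^{-2/(2\nu+1)}\rceil$. For $k\ge n_0$ we have $R_k\le Ck\d$, $E_k\le C\d^2$ and $\ep_k^2+D_k\le Ck\d^2$. Let $m\ge4$ be an integer and suppose that $E_k>\tau^2\d^2$ for all $k\le n_1:=m^mn_0$. By monotonicity there is $n=m^in_0$, $0\le i<m$, with $E_n-E_{mn}\le C\d^2/m$. Sum (\ref{descent}) over $2n<k\le mn$, and use (\ref{W}) and Lemma \ref{lem:basic}(b). We obtain
$$
(m-2)n\tau(\tau-1)\d^2\le W_{2n}-W_{mn}+C(E_n-E_{mn})^{1/2}mn\d\le C\sqrt m\,n\d^2 ,
$$
with $C$ independent of $m$. This is false for some fixed large $m$, and hence $k_\d\le n_1$.

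Since $E_k\le\tau^2\d^2$ for $k\ge k_\d$, we have $R_{k_\d}\le R_{n_1}+n_1\tau\d\le Cn_0\d$. Lemma \ref{lem:basic}(c) now gives $\ep_{k_\d}^2\le Cn_0\d^2$, as required.
\end{proof}

\section{\bf Saturation of proximal ADMM}\label{sect3}

We now show that neither threshold can be increased. In this section $\Y=\X$ and $L=I$.

\begin{assumption}\label{A3}
There are orthonormal vectors $\phi_0,\phi_1,\dots$, each an eigenvector of $Q$, such that $A^*A\phi_j=\xi_j\phi_j$, where $\xi_j$ decreases strictly to $0$ and $\xi_{j+1}/\xi_j\to1$.
\end{assumption}

This holds if $A$ is compact, its singular values are asymptotic to $cj^{-s}$ for some $s>0$, and $Q$ commutes with $A^*A$.

\begin{theorem}\label{thm2}
Let Assumptions \ref{A1} and \ref{A3} hold with $L=I$, and let $\rho_1,\rho_2,a>0$. Fix one of the classes \emph{(P$_\kappa$)}, \emph{(D$_r$)} and let $\nu_*<\nu<1$. Then there are $x^\dag$ and $M$ in this class, with the given $a$, such that $x^\dag$ is an eigenvector of $A^*A$, the source conditions (\ref{sc}) of all orders hold, and
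\begin{equation}\label{lower}
\sup_{\|b^\d-Ax^\dag\|\le\d}\ \inf_{k\ge1}\ \min\big\{\|z^k-x^\dag\|,\|y^k-x^\dag\|\big\}\ge c\,\d^{2\nu/(2\nu+1)}
\end{equation}
for all small $\d>0$.
\end{theorem}

We first describe the trajectories that can be interpolated within each class. Consider triples $(e(t),q(t),F(t))$ of two vectors and a number. They are indexed by a set containing $\infty$, and vanish at $t=\infty$. Put
$$
B(s,t)=F(t)-F(s)-\l q(s),e(t)-e(s)\r .
$$
For (P$_\kappa$) we require, with some $\sigma\in(0,a)$ and for all $s,t$,
\begin{equation}\label{intP}
\begin{split}
&B(s,t)\ge\frac\sigma2\|e(t)-e(s)\|^2,\qquad B(\infty,t)\ge\frac a2\|e(t)\|^2,\\
&B(t,\infty)\ge\frac\sigma2\|e(t)\|^2+\frac{\|q(t)-\sigma e(t)\|^2}{2(\kappa a-\sigma)} .
\end{split}
\end{equation}
For (D$_r$) we require
\begin{equation}\label{intD}
r^2\|(ae+q)(t)-(ae+q)(s)\|^2\ge\|(ae-q)(t)-(ae-q)(s)\|^2 .
\end{equation}
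The \emph{slack} of one of these inequalities is its left side minus its right side. In the inequalities with one index, the other index is understood to be $s=\infty$. Slacks add under orthogonal sums of families.

If (\ref{intP}) holds, consider the function
\begin{equation}\label{ext}
x\mapsto\max\Big\{\frac a2\|x\|^2,\ \sup_t\Big(F(t)+\l q(t),x-e(t)\r+\frac\sigma2\|x-e(t)\|^2\Big)\Big\}.
\end{equation}
It is lower semi-continuous and strongly convex. By the third inequality it lies between $\frac a2\|x\|^2$ and $\frac{\kappa a}2\|x\|^2$. By the first two it takes the value $F(t)$ at $e(t)$, and so has the subgradient $q(t)$ there.

If (\ref{intD}) holds, Kirszbraun's theorem extends $(ae+q)(t)\mapsto(ae-q)(t)$ to an $r$-Lipschitz map $\mathcal N$ on the whole space. As $I+\mathcal N$ is bijective, $\frac1{2a}(x+\mathcal Nx)\mapsto\frac12(x-\mathcal Nx)$ defines an operator. It satisfies (D$_r$) and maps $e(t)$ to $q(t)$.

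Let $\E=L^2((0,\infty),d\xi/\xi)$. By a \emph{curve} we mean a $C^1$ map $\gamma=(e,q)$ into $\E\times\E$ which tends to $0$ at infinity and has
$$
[\gamma]_{t_0}:=\sup_{t>t_0}t^{\nu+1}\big(\|\dot e(t)\|+\|\dot q(t)\|\big)<\infty .
$$
For a curve we set $F(t)=-\int_t^\infty\l q,\dot e\r$. We say that it satisfies (\ref{intP}) or (\ref{intD}) \emph{with a margin} if all slacks are at least $c(s^{-\nu}-t^{-\nu})^2$ for $s,t>t_0$. We have $B(s,t)=\int_s^t\int_s^u\l\dot q(u'),\dot e(u)\r\,du'du$, and every other term is also a double integral of a bounded bilinear form in $\dot\gamma$. Hence
\begin{equation}\label{stable}
\mbox{a margin is preserved by perturbations which are small in }[\,\cdot\,]_{t_0},
\end{equation}
and the admissible size depends only on the margin and on a bound for $[\gamma]_{t_0}$.

A function $h$ on $(0,\infty)$ generates the self-similar curve $\gamma_h$ given by
$$
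q(t)(\xi)=\xi^\nu h(t\xi),\qquad e(t)(\xi)=-\xi^\nu h'(t\xi),\qquad t>0 .
$$
It solves $\dot q=-\xi e$. For the functions $h$ used below, direct computation gives
\begin{equation}\label{self}
\begin{split}
&\|q(t)\|^2=I_0t^{-2\nu},\qquad B(t,\infty)=g_1t^{-2\nu},\qquad g_1:=I_2/(2\nu),\\
&\|e(t)\|^2=I_1t^{-2\nu},\qquad B(\infty,t)=f_1t^{-2\nu},\qquad f_1:=\b J/2-g_1 ,
\end{split}
\end{equation}
and $B$ is homogeneous of degree $-2\nu$. The main point is that the extremals of Lemma \ref{lem:hardy} generate curves in the graph of a subdifferential.

\begin{lemma}\label{lem:cyc}
Let $\eta>0$, let $h$ be the positive multiple of $h_\eta$ with $J=1$, and suppose $f_1>0$. Then $\gamma_h$ satisfies $B(s,t)\ge c(s^{-\nu}-t^{-\nu})^2$ for all $s,t\in(0,\infty]$.
\end{lemma}

\begin{proof}
Let $\chi(x)=e^{\b x/2}h(e^x)$, $\Phi(x)=\int\chi(x+u)\chi(u)du$ and $\omega^2=\int\chi'^2$. Then $\Phi$ is even, $0<\Phi\le\Phi(0)=1$, $|\Phi''|\le-\Phi''(0)=\omega^2$ and $I_2=\omega^2+\b^2/4$. From $B(s,1)=B(\infty,1)+B(s,\infty)-\l q(s),e(1)\r$ we get
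\begin{equation}\label{Bx}
B(e^x,1)=f_1+g_1e^{-2\nu x}-e^{-\b x/2}\Big(\frac\b2\Phi(x)+\Phi'(x)\Big).
\end{equation}
By homogeneity it suffices to bound this below by $c(e^{-\nu x}-1)^2$.

For $x=-z\le0$, (\ref{Bx}) is at least $f_1+g_1e^{2\nu z}-e^{\b z/2}(\b/2+\omega^2z)$. This entire function vanishes at $z=0$, and its $n$-th derivative there is
$$
(\omega^2+\b^2/4)(2\nu)^{n-1}-(n\omega^2+\b^2/4)(\b/2)^{n-1}.
$$
This is zero for $n=1$ and positive for $n\ge2$, since $2\nu>2\b$. The function is also asymptotic to $g_1e^{2\nu z}$. Hence it is at least $c(e^{\nu z}-1)^2$.

For $x\ge0$ we first prove
\begin{equation}\label{logder}
-\Phi'(x)/\Phi(x)\ge\omega^2(1-e^{-x}).
\end{equation}
Let $U$ be the potential in (\ref{schr}). The eigenvalue equation gives $\eta(\Omega'^2-\Omega\Omega'')(x)=\int_x^\infty U'\Omega^2>0$ for $x\ge0$. So $\Omega$ and $\psi$ are even and log-concave. The same holds for $\Psi=\psi*\psi$, since convolution preserves log-concavity \cite{K}. By (\ref{heta}) and the Gamma integral, $\Phi$ is a positive multiple of $\mathsf k*\Psi$, where $\mathsf k(x)=\cosh^{-1-\a}(x/2)$. As in the composition formula of total positivity \cite{K}, $(\Phi'^2-\Phi\Phi'')(x)$ is then a positive multiple of
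$$
\iint\big[\mathsf k'(x-u)\mathsf k(x-u')-\mathsf k(x-u)\mathsf k'(x-u')\big]\big[\Psi(u)\Psi'(u')-\Psi'(u)\Psi(u')\big]\,du\,du' .
$$
The first bracket equals $\frac{1+\a}2\sinh\frac{u-u'}2\,(\cosh\frac{x-u}2\cosh\frac{x-u'}2)^{-2-\a}$. The second has the sign of $u-u'$. Therefore
$$
(\Phi'^2-\Phi\Phi'')(x)=\iint\Big(\cosh\frac{x-u}2\cosh\frac{x-u'}2\Big)^{-2-\a}d\varpi(u,u')
$$
with a nonnegative measure $\varpi$ invariant under $(u,u')\mapsto(-u,-u')$. Average over this symmetry, use the inequality of arithmetic and geometric means, and note that $\cosh\frac{x-u}2\cosh\frac{x+u}2\le\cosh^2\frac x2\cosh^2\frac u2$. This gives $\Phi'^2-\Phi\Phi''\ge\omega^2\cosh^{-6}\frac x2$. Since $\Phi\le1$, integration yields, with $T=\tanh\frac x2\in[0,1)$,
$$
-\frac{\Phi'}{\Phi}\ge2\omega^2T\Big(1-\frac23T^2+\frac15T^4\Big)\ge2\omega^2T\Big(1-\frac T2\Big)\ge\frac{2\omega^2T}{1+T}.
$$
This is (\ref{logder}).

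From (\ref{Bx}), (\ref{logder}) and $0<\Phi\le1$ we get $B(e^x,1)\ge\min\{f_1,P(x)\}$, where
$$
P(x)=f_1+(\omega^2-\b/2)e^{-\b x/2}-\omega^2e^{-(1+\b/2)x}+g_1e^{-(1+\b)x}.
$$
The coefficients have exactly two sign changes. By Descartes' rule for exponential sums, $P$ has at most two real zeros, counted with multiplicity. Since $P(0)=P'(0)=0$ and $P(\infty)=f_1>0$, it follows that $P''(0)>0$ and $P>0$ on $(0,\infty)$. Hence $P(x)\ge c(1-e^{-\nu x})^2$ for $x\ge0$.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $\nu_*<\nu<1$. There is a nonzero $h\in C_c^\infty(0,\infty)$ such that $\gamma_h$ satisfies (\ref{intP}), respectively (\ref{intD}), with a margin on $(0,\infty]$. The ratio $\sigma/a$ can be chosen independently of $a$.
\end{lemma}

\begin{proof}
Replacing $h$ by $h(s\,\cdot)$ replaces $(e,q)(t)$ by $(se,q)(st)$, and thus $(a,\sigma)$ by $(a/s,\sigma/s)$. So it suffices to treat one value of $a$. Moreover
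$$
[\gamma_h]_0=\Big(\int t^{2\nu+1}h'^2dt\Big)^{1/2}+\Big(\int t^{2\nu+1}h''^2dt\Big)^{1/2}.
$$
Near $0$ we have $t^{2\nu+1}h_\eta''^2=O(t^{\a-1})$, and the cut-offs in the proof of Lemma \ref{lem:hardy} approximate $h_\eta$ in this norm. By (\ref{stable}) it suffices to find a margin for a multiple of some $h_\eta$.

\emph{Case} (P$_\kappa$). Let $\eta>0$ be a maximizer in (\ref{nuP}) and normalize $h_\eta$ by $J=1$. By Lemma \ref{lem:hardy}, the affine function $\eta'\mapsto I_0+I_1+\eta'I_2$ touches $\Lambda$ from above at $\eta$. Hence $\Lambda'(\eta)=I_2$. Put $\theta=1-\nu\b\eta/\Lambda\in(0,1)$, so that $\kappa_*(\nu)=\theta\Lambda^2/\b^2$. The first order condition for the maximum is $\theta I_2+I_2-\nu\b=0$. Therefore
$$
g_1=\frac\b{2(1+\theta)},\qquad f_1=\frac{\theta\b}{2(1+\theta)},\qquad I_0+I_1=\Lambda-\eta I_2=\frac{2\theta\Lambda}{1+\theta}.
$$
It follows that
$$
\frac{I_0I_1}{4f_1g_1}\le\frac{\theta\Lambda^2}{\b^2}=\kappa_*(\nu)<\kappa ,
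$$
where the last step uses Lemma \ref{lem:thr}. So there is $a>0$ with $f_1>aI_1/2$ and $g_1>I_0/(2\kappa a)$. By (\ref{self}) and Lemma \ref{lem:cyc}, (\ref{intP}) holds with a margin for $\sigma=0$, and hence for small $\sigma>0$.

\emph{Case} (D$_r$). Take $h=h_0$ and put $V=\Gamma(1+\a)(st)^\a(s+t)^{-1-\a}$. Gamma integrals give
$$
\l q(s),q(t)\r=\l e(s),e(t)\r=\frac{1+\a}{s+t}V,\qquad\l q(s),e(t)\r=\Big(\frac{1+\a}{s+t}-\frac\a t\Big)V .
$$
Since $1/s+1/t\ge4/(s+t)$, we get
$$
\l q(s),e(t)\r+\l q(t),e(s)\r\le2\,\frac{1-\a}{1+\a}\l e(s),e(t)\r ,
$$
with equality for $s=t$. Thus $\bar e=e(t)-e(s)$ and $\bar q=q(t)-q(s)$ satisfy $\|\bar q\|=\|\bar e\|$ and $\l\bar q,\bar e\r\ge\frac{1-\a}{1+\a}\|\bar e\|^2$. This means $\|\bar e-\bar q\|^2\le\a\|\bar e+\bar q\|^2$. Now $\a<r^2$ and $\|\bar e+\bar q\|^2\ge\|\bar e\|^2\ge I_1(s^{-\nu}-t^{-\nu})^2$. So (\ref{intD}) holds with a margin for $a=1$.
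\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $h$ from Lemma \ref{lem:profile} and extend it by zero to $\mathbb R$. Discarding finitely many $\phi_j$, we may assume $\xi_0\le\rho$. Let $\X_0$ be the closed span of the $\phi_j$ with $j$ even, and put $S=A^*A$. Apart from $\mu^k\in M(y^k)$, the iteration consists of the affine equations
\begin{equation}\label{lin}
A^*\la^k+\mu^k+\rho\Delta y^k+Q\Delta z^k=0,\quad\Delta\la^k=Az^k-b^\d,\quad\Delta\mu^k=\rho(z^k-y^k).
\end{equation}
We construct a solution of (\ref{lin}) as a sum of two orthogonal parts, and then interpolate.

\emph{Step 1: a slowly decaying part.} For even $j\ge2$, identify $\phi_j$ with the normalized indicator function of $(\xi_{j+2},\xi_j]$ in $\E$, and write $[\xi]=\xi_j$ on this interval. Let $w(t)(\xi)=[\xi]^{\nu-1}h(t[\xi])$ for $\xi\le\xi_2$, and zero otherwise. With $\Delta w(t)=w(t)-w(t-1)$ define
\begin{equation}\label{flat}
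\begin{split}
&\hat q=Sw+(\rho+Q)\Delta^2w,\qquad\hat\zeta=-(1-\Delta^2)\Delta w,\\
&\hat e=\hat\zeta-\Delta\hat q/\rho,\qquad\hat\la=-A(1-\Delta^2)w .
\end{split}
\end{equation}
All four vanish at $t=0$. Clearly $\Delta\hat\la=A\hat\zeta$ and $\Delta\hat q=\rho(\hat\zeta-\hat e)$. Also
$$
A^*\hat\la+\hat q+\rho\Delta\hat e+Q\Delta\hat\zeta=(1-\Delta^2)(\hat q-Sw)+(\rho+Q)\Delta\hat\zeta=0 .
$$
Thus $(\hat\zeta,\hat e,\hat\la,\hat q)(k)$ solves (\ref{lin}) with zero data.

For large $t$, the function $w(t)$ is supported where $c\le t\xi\le C$. Hence $\|w^{(i)}\|=O(t^{1-\nu-i})$ and $\|Sw^{(i)}\|=O(t^{-\nu-i})$. Up to errors $O(t^{-\nu-2})$, the derivatives of $\hat q$ and $\hat e$ are therefore
$$
S\dot w=[\xi]^{\nu+1}h'(t[\xi])\qquad\mbox{and}\qquad-\ddot w=-[\xi]^{\nu+1}h''(t[\xi]).
$$
Since $[\xi]/\xi\to1$ as $\xi\to0$, the curve $\hat\gamma=(\hat e,\hat q)$ satisfies $[\hat\gamma-\gamma_h]_{t_0}\to0$ as $t_0\to\infty$. By (\ref{stable}) and (\ref{self}) there is $k_0$ such that all slacks of $\hat\gamma$ are nonnegative for $s,t\ge k_0$, and
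\begin{equation}\label{slow}
\|\hat e(k)\|\ge ck^{-\nu},\qquad\|\hat\zeta(k)\|\ge ck^{-\nu},\qquad k\ge k_0 .
\end{equation}

\emph{Step 2: a linear part.} For $m$ in a nonempty open interval, any family with $q=me$ and $F=\frac m2\|e\|^2$ has slacks at least $c\|e(t)-e(s)\|^2$. The interval is $(a,\kappa a)$ for (\ref{intP}), and a neighbourhood of $a$ for (\ref{intD}). Run (\ref{admm}) with $M=mI$ and data $A\phi_0$. Its primal iterates are $z_k\phi_0$ and $y_k\phi_0$, with numbers $z_k,y_k$ tending to $1$ by (\ref{bench}). We claim that $m$ can be chosen so that
\begin{equation}\label{dist}
y_j\ne y_k\ \ (j\ne k),\qquad y_k\ne1,\qquad z_k\ne1 .
\end{equation}
These numbers are polynomials in $\vartheta=\rho/(\rho+m)$. So it suffices to show that none of these countably many conditions fails identically in $\vartheta$.

Let $Q\phi_0=Q_0\phi_0$ and $z_*=\xi_0/(\xi_0+\rho)\le1/2$. At $\vartheta=0$ we have $y_k=0$, and differencing (\ref{lin}) gives
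$$
(\xi_0+\rho)(z_k-z_*)+Q_0\Delta^2z_k=0,\qquad z_0=z_{-1}=0 .
$$
Multiplying by $\Delta z_k$ shows that $(\xi_0+\rho)(z_k-z_*)^2+Q_0(\Delta z_k)^2$ is nonincreasing, and decreases strictly in the first step. Hence $0<z_k<2z_*\le1$ for $k\ge1$. Moreover $dy_k/d\vartheta=\sum_{i\le k}z_i$ at $\vartheta=0$, which is strictly increasing in $k$. This proves the claim, and we fix such an $m$.

\emph{Step 3: interpolation.} Let $\hat F$ be the function $F$ of the curve $\hat\gamma$. For $\epsilon>0$ and $k\in\{1,2,\dots,\infty\}$ put
\begin{gather*}
e^k=(y_k-1)\phi_0+\epsilon\hat e(k),\qquad q^k=m(y_k-1)\phi_0+\epsilon\hat q(k),\\
F_k=\tfrac m2(y_k-1)^2+\epsilon^2\hat F(k).
\end{gather*}
Each slack of this family is the slack of the linear part plus $\epsilon^2$ times that of $\hat\gamma$. If both indices are at least $k_0$, both slacks are nonnegative. Otherwise, for distinct indices, the first has a uniform positive lower bound by (\ref{dist}) and $y_k\to1$, and the second is bounded. So (\ref{intP}), respectively (\ref{intD}), holds for small $\epsilon$.

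Let $M_0$ be the interpolating operator on $\X_0$, given by the subdifferential of (\ref{ext}) or by Kirszbraun's theorem. Define
$$
x^\dag=\phi_0,\qquad M(x+x')=m\phi_0+M_0(x-\phi_0)+mx'\quad(x\in\X_0,\ x'\perp\X_0).
$$
Then $M$ belongs to the required class. Since $\mu^\dag=m\phi_0$, (\ref{sc}) holds for every order. The linear run plus $\epsilon$ times the solution from Step 1 starts from zero, and satisfies (\ref{lin}) with $b^\d=A\phi_0$ as well as $\mu^k\in M(y^k)$. It is therefore the ADMM sequence for exact data. By (\ref{slow}) and (\ref{dist}), both of its errors are at least $ck^{-\nu}$ for all $k\ge1$.

\emph{Step 4: the noise.} For small $\d$ choose an odd $j$ such that $\xi_j$ is within a factor $2$ of $\d^{2/(2\nu+1)}$. Let $b^\d=A\phi_0+\d\xi_j^{-1/2}A\phi_j$. The iteration splits into the sequence of Step 3 in $\X_0$ and a run with $M=mI$ in the direction $\phi_j$. The latter has exact data for the solution $\d\xi_j^{-1/2}\phi_j$, with $R_0\le C\d/\xi_j$. By (\ref{bench}) there is $C_3$ such that, for $k\ge C_3/\xi_j$, the $\phi_j$-components of $z^k$ and $y^k$ are at least $\frac12\d\xi_j^{-1/2}$. For $k<C_3/\xi_j$ the errors in $\X_0$ are at least $c\xi_j^\nu$. Both bounds have order $\d^{2\nu/(2\nu+1)}$, and (\ref{lower}) follows.
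\end{proof}

\begin{remark}
For the convex examples of Theorem \ref{thm2}, Tikhonov regularization has a strictly better rate. We recall the argument from \cite{R}. Let $\mu^\dag=A^*Aw$, and let $F(e)$ be the middle term of (\ref{pinch}). Up to a constant, $\frac12\|A(x^\dag+e)-b^\d\|^2+tf(x^\dag+e)$ equals $\frac12\|A(e+tw)+b-b^\d\|^2+tF(e)$. Comparing its minimizer $e$ with $-tw$ gives $F(e)\le\d^2/(2t)+F(-tw)$. With $t=\d^{2/3}$ this yields $\|e\|=O(\d^{2/3})$.
\end{remark}

\begin{remark}
The scheme in \cite{J23} has an additional constraint set and a third parameter $\rho_3$. If that set is $\X$, it reduces to (\ref{admm}) with $Q+\rho_3I$ in place of $Q$, so Theorem \ref{thm2} applies to it. Since $\kappa_*(\nu)$ is finite, $\nu_*\to1/2$ as $\kappa\to\infty$. Hence, for general strongly convex penalties, no H\"older source condition guarantees an exponent of $\d$ larger than $1/2$. For finite $\kappa$, (\ref{kbounds}) gives $\nu_*\ge\frac12+\frac1{1+\sqrt\kappa}$, and $1-\nu_*\sim(\kappa-1)/8$ as $\kappa\to1$.
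\end{remark}

\section{\bf The augmented Lagrangian and dual gradient methods}\label{sect4}

The thresholds are not caused by the splitting in (\ref{admm}). Let $L=I$, $\la^0=0$ and $\theta\in\{0,1\}$, and consider
\begin{equation}\label{other}
\mu^k:=-A^*(\la^k-\theta\Delta\la^k)\in M(x^k),\qquad\Delta\la^k=\rho_1(Ax^k-b^\d).
\end{equation}
For $\theta=0$ this is the augmented Lagrangian method, or Bregman iteration, with a fixed parameter \cite{BRH,FG}. For $\theta=1$ it is the dual gradient method \cite{J22}, for which we assume $\rho_1\|A\|^2<2\sigma$.

\begin{theorem}\label{thm3}
Theorems \ref{thm1} and \ref{thm2} hold for (\ref{other}), with $z^k=y^k=x^k$ and $E_k=\rho_1\|Ax^k-b^\d\|^2$. If $\theta=1$, the number $a$ in Theorem \ref{thm2} is taken large enough for the step size condition to hold.
\end{theorem}

\begin{proof}
Put $\|u\|_G=\|\la\|$. The proof of Theorem \ref{thm1} uses the iteration only through the update of $\la^k$, the inclusion $\mu^k\in M(y^k)$, Lemma \ref{lem:basic} and (\ref{cons}). Only Lemma \ref{lem:basic} needs to be checked. For two runs, expanding the squares gives
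\begin{align*}
\|\bar\la^k\|^2+2\l\bar\mu^k,\bar x^k\r&\le\|\bar\la^{k-1}-\bar b\|^2&&(\theta=0),\\
\|\bar\la^k+\bar b\|^2+(2-\|A\|^2/\sigma)\l\bar\mu^k,\bar x^k\r&\le\|\bar\la^{k-1}\|^2&&(\theta=1).
\end{align*}
These imply (a) and (b). They also imply (d), because $E_k\le C(\ep_k^2+\d^2)$. Part (c) follows from
$$
\l q^k,e^k\r=\l v^k+\theta\Delta\la^k,\Delta\la^k+b^\d-b\r .
$$
For (e), use $A^*\Delta\la^k=-\Delta\mu^k+\theta A^*\Delta^2\la^k$ and $\Delta^2\la^k=A\Delta x^k$. With $\Gamma_k=-\theta\l\Delta\la^k,Ae^k\r$ we obtain
$$
E_k=-\l\Delta\la^k,b^\d-b\r-\l\Delta\mu^k,e^k\r+\Gamma_{k-1}-\Gamma_k+\frac\theta2\big(E_{k-1}-E_k+\|A\Delta x^k\|^2\big).
$$
This gives (\ref{pre}), and hence (e).

In the proof of Theorem \ref{thm2}, take $\xi_0$ so small that $w(1)=0$ and $\xi_0<m$. Replace (\ref{flat}) by
$$
\hat q(t)=Sw(t),\qquad\hat e(t)=\hat\zeta(t)=-\Delta w(t+\theta),\qquad\hat\la(t)=-Aw(t+\theta).
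$$
These solve the linear equations in (\ref{other}) with zero data and $\hat\la(0)=0$, and have the same asymptotics as before. The linear run has $1-y_k=(1+\xi_0/m)^{-k}$ for $\theta=0$ and $1-y_k=(1-\xi_0/m)^{k-1}$ for $\theta=1$, so (\ref{dist}) holds. Steps 3 and 4 are unchanged. The resulting $M$ is strongly monotone with a constant proportional to $a$, so the step size condition holds for large $a$.
\end{proof}

\begin{remark}
The thresholds are worst-case values for the two classes, and a particular penalty may do better. We have not decided whether the optimal order holds at $\nu=\nu_*$ itself. A $\sigma$-strongly convex penalty with $\kappa\sigma$-Lipschitz gradient satisfies both (P$_\kappa$) and (D$_r$) with $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Theorem \ref{thm1} therefore applies to it up to the larger of the two thresholds. We do not claim that this is sharp for that smaller class.
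\end{remark}

\end{document}
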